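\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Fb}{\overline{\mathbb{F}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{A synchronisation lower bound for parallel Bruhat decomposition with small base cases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A synchronisation lower bound for Bruhat decomposition}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In the bulk-synchronous parallel (BSP) model, efficient algorithms for Bruhat decomposition alternate matrix multiplication with base cases, which process a small part of the data by other means. The known communication--synchronisation lower bound for elimination applies to a fixed dependency graph. In this paper, we prove a lower bound for all algebraic algorithms of this two-part form. Suppose that in each superstep the base cases take in at most $M\ge n$ values in total, and all other computation has bounded degree. Then, over any infinite field, finding just the Bruhat permutation of an $n\times n$ matrix takes $\Omega(\log(n^2/M))$ supersteps, even with randomisation and with unlimited computation and communication. For the base case sizes used by Evtushevskaya-Konovalova and Tiskin on $p$ processors, this is $\Omega(\log p)$. An example shows that, for $n\gg p$, this order is attained within the class.
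\end{abstract}

\section{Introduction}

Let $A$ be a non-singular $n\times n$ matrix over a field $\F$. The Bruhat decomposition problem asks for a lower-triangular $L$, an upper-triangular $U$ and a permutation matrix $P$ with
\[
LAU=P.
\]
The matrix $P$ depends only on $A$. Write $A_j$ for the leading $j\times j$ submatrix of $A$, and $\Delta_j(A)=\det A_j$. We have $P=I$ exactly when all $\Delta_j(A)$ are non-zero. Such matrices form the \emph{big cell}, on which the problem is that of $LU$ decomposition.

Evtushevskaya-Konovalova and Tiskin \cite{EKT} give two BSP algorithms for this problem, one recursing on blocks and the other on antidiagonal strips. Both stop the recursion at size $n_0=n/p^\alpha$, where $p$ is the number of processors. For the strip-recursive algorithm, they obtain computation cost $O(n^3/p)$, communication cost $O(n^2/p^\alpha)$ and $O(p^\alpha)$ supersteps, for $1/2\le\alpha\le2/3$. In both algorithms, the base cases of any one superstep take in $O(nn_0)$ values altogether. Everything else is matrix addition and multiplication.

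We ask how far the number of supersteps can be reduced by any algorithm made of such ingredients. In an \emph{$(M,D)$-algorithm}, defined in Section~\ref{s-class}, each superstep applies arbitrary polynomials of degree at most $D$ to the data, and hands at most $M$ values in total to unrestricted algebraic computation. The algorithm need not perform elimination. It may use fast matrix multiplication, commutativity, cancellation, recomputation and randomisation. For $D\ge2$ and $M\ge n$, we obtain the following bounds on its number of supersteps $S$.
\begin{itemize}
\item Over any infinite field, finding $P$ requires $S\ge\log_D(n^2/M)-O(1)$ (Theorem~\ref{t-perm}).
\item In characteristic zero, deciding whether a matrix is singular already requires $S\ge\frac12\log_D(n^2/M)-O(1)$ (Theorem~\ref{t-sing}).
\item Finding $L$ and $U$ requires $S\ge\log_D(n^2/c)-O(1)$ even if the unrestricted computation may read \emph{all} the data, provided that it passes on only $c\ge n$ results. This also holds over finite fields with at least $(n^2/c)^2$ elements, if branching depends only on those results (Theorem~\ref{t-hint}).
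\item Over any infinite field and for $n\ge k^4$, a randomised $(O(n^2/k),2)$-algorithm finds $L$, $P$, $U$ in $O(\log k)$ supersteps (Theorem~\ref{t-upper}). Hence the lower bounds have the right order for this class.
\end{itemize}

The strip-recursive algorithm has about as many supersteps as its recursion tree has leaves, namely $n/n_0$. Our first bound says that no algorithm with the same ingredients can go below the height $\log(n/n_0)$ of that tree by more than an additive constant. We do not prove a bound for unrestricted BSP algorithms.

Logarithms without a base are binary. Dimensions of algebraic sets are taken over the algebraic closure $\Fb$.

\section{Existing work}

Sequential algorithms for Bruhat decomposition at the cost of matrix multiplication are due to Malaschonok \cite{Mal} and Dumas et al.\ \cite{DPS}. The trade-off in \cite{EKT} matches the one obtained by Tiskin \cite{Tis} for generic pairwise elimination.

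The closest lower bound is that of Solomonik et al.\ \cite{SCKD}. They show that, for any parallel schedule of the dependency graph of standard Gaussian elimination, the product of the communication and synchronisation costs is $\Omega(n^2)$. This is numerically stronger than our bound, but does not apply to an algorithm that computes different intermediate values.

The usual arguments that do not fix a dependency graph compare the degree of the result with the growth of degree in one step; see Kung \cite{Kung} and, for massively parallel computation, Roughgarden et al.\ \cite{RVW}. Here they give only $\Omega(1)$. The determinant has degree $n$, while a single base case can multiply degrees by $n_0$, which exceeds $\sqrt n$ when $n\gg p$.

Our argument moves the input along a line on which everything seen by the base cases stays constant. That equations of low total degree admit many lines is classical \cite{Kol}. We show that the directions of these lines must be strongly nilpotent matrices, whose dimension was determined by Ovsienko \cite{Ovs} in characteristic zero, in connection with Gelfand--Zetlin modules. For singularity testing we use planes, and the theorem of Charbonnel and Moreau \cite{CM} on the nilpotent bicone. For $D=1$, the corresponding tool is Gerstenhaber's bound on linear spaces of nilpotent matrices \cite{Ger}.

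The example in Section~\ref{s-example} uses the block Krylov--Hankel factorisation of the inverse by Eberly et al.\ \cite{EGGSV}. It also splits the search for independent columns in the spirit of Eberly \cite{Ebe}.

\section{Bulk Synchronous Parallelism}

\subsection{The BSP model}

A BSP computation \cite{Val} runs on $p$ processors and consists of supersteps, separated by barriers. A value sent in one superstep can be used by its recipient in the next. We count only the number of supersteps $S$, so our lower bounds hold for any number of processors and any amount of memory, computation and communication.

An \emph{algebraic} algorithm works with the input entries and constants from $\F$ by means of $+,-,\times,/$, and branches on tests for zero. Each division is preceded by a test of the divisor. For a given $n$, the algorithm is a finite tree, and the outcomes of all tests determine its \emph{path}. A discrete answer, such as $P$, is determined by the path. A \emph{randomised} algorithm is a probability distribution on finitely many deterministic ones.

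\subsection{Base cases and bounded-degree steps}\label{s-class}

We distinguish the values available to the base cases, which we call \emph{settled}, from the remaining \emph{ordinary} values.
\begin{itemize}
\item Input entries are ordinary, and constants are settled.
\item The result of an arithmetic operation is settled if both operands are, and ordinary otherwise. Only a settled value may be a divisor.
\item A special instruction \emph{settles} an ordinary value, that is, makes a settled copy of it.
\item Values of either kind may be communicated and tested for zero without restriction.
\end{itemize}
Within a superstep, each value has a \emph{local degree}. It is $0$ for settled values, and $1$ for ordinary values that exist at the start of the superstep. A sum or difference has the larger of the degrees of its operands, a product has their sum, and a quotient has the degree of the dividend.

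\begin{definition}
An \emph{$(M,D)$-algorithm} is an algebraic BSP algorithm in which, in every superstep, all processors together settle at most $M$ values, and all local degrees are at most $D$.
\end{definition}

Computation on settled values is unrestricted, and may combine values settled at different times by different processors. A matrix product has degree $2$, whether it is computed by the standard method or by a fast bilinear one \cite{MT}.

The block-recursive algorithm of \cite{EKT} runs at most $n/n_0$ base cases at a time, each on $n_0^2$ values. The base case of the strip-recursive algorithm is a single strip of $O(nn_0)$ values. Both are therefore $(O(n^2/p^\alpha),2)$-algorithms.

\section{Lines in the big cell}

All matrices in this section are over $\Fb$. We will repeatedly use Krull's theorem: a non-empty set defined by $r$ equations in $N$ variables has dimension at least $N-r$ at each of its points.

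\subsection{Strongly nilpotent matrices}

\begin{definition}
An $n\times n$ matrix $X$ is \emph{strongly nilpotent} if $X_1,\dots,X_n$ are all nilpotent.
\end{definition}

In characteristic zero, the next lemma is Ovsienko's theorem \cite{Ovs}. We need it in every characteristic, so we include a proof. It follows Steinberg's method of counting triples \cite{Ste}, using a finiteness property of flags from \cite{MWZ}. Related orbits were used in this context by Colarusso and Evens \cite{CE}.

\begin{lemma}\label{l-nil}
The set of strongly nilpotent $n\times n$ matrices has dimension at most $n(n-1)/2$.
\end{lemma}

\begin{proof}
Say that a matrix $X$ of order $m$ \emph{lowers} a complete flag $0=E_0\subset\dots\subset E_m$ if $XE_i\subseteq E_{i-1}$ for all $i\ge1$. There are finitely many nilpotent conjugacy classes of order $m$, each of dimension at most $m(m-1)$. By Spaltenstein \cite{Spa}, if $X$ lies in a nilpotent class of dimension $o$, then the flags lowered by $X$ form a variety of dimension $(m(m-1)-o)/2$.

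Fix $m\ge2$ and nilpotent classes $\mathcal O$, $\mathcal O'$ of orders $m$, $m-1$ and dimensions $o$, $o'$. Suppose that
\[
\mathcal W=\{X\in\mathcal O: X_{m-1}\in\mathcal O'\}
\]
is non-empty. Let $V$ be the span of $e_1,\dots,e_{m-1}$. Consider the triples $(X,E,E')$ in which $X\in\mathcal W$ lowers a complete flag $E$ of $\Fb^m$, and $X_{m-1}$ lowers a complete flag $E'$ of $V$. Projecting to $X$, we see that they form a set of dimension
\begin{equation}\label{e-triples}
\dim\mathcal W+(m-1)^2-(o+o')/2 .
\end{equation}

Now project to $(E,E')$. Let $G$ be the group of invertible block-diagonal matrices with blocks of orders $m-1$ and $1$. It has finitely many orbits on the pairs $(E,E')$. Indeed, extend $E'$ to a flag of $\Fb^m$. By Bruhat decomposition, some basis is adapted to $E'$ and, after a permutation, also to $E$. Rescale this basis so that all coordinates of $e_m$ are $0$ or $1$. If two pairs give the same permutation and the same coordinates, then the linear map matching their bases preserves $V$ and fixes $e_m$, so it belongs to $G$.

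Let $\mathfrak b$ be the algebra of matrices preserving $E$, and $\mathfrak b'$ the algebra of block-diagonal matrices preserving $E'$. Their dimensions are $m(m+1)/2$ and $m(m-1)/2+1$. Put $s=\dim(\mathfrak b\cap\mathfrak b')$. The stabiliser of $(E,E')$ consists of the invertible elements of $\mathfrak b\cap\mathfrak b'$, so the orbit has dimension $(m-1)^2+1-s$.

For any triple $(X,E,E')$, the last diagonal entry of $X$ is $\tr X-\tr X_{m-1}=0$. It follows that $\tr(XY)=0$ for all $Y\in\mathfrak b+\mathfrak b'$. Since $\dim(\mathfrak b+\mathfrak b')=m^2+1-s$, this confines $X$ to a linear space of dimension $s-1$. Hence the triples over each orbit have dimension at most $(m-1)^2$. Comparing with \eqref{e-triples} gives $\dim\mathcal W\le(o+o')/2$.

Conjugation by $G$ preserves $\mathcal W$ and is transitive on $\mathcal O'$. All fibres of $\mathcal W\to\mathcal O'$ are therefore isomorphic, of dimension at most $(o-o')/2$. Finally, prescribe the classes of all of $X_1,\dots,X_n$, of dimensions $0=o_1,o_2,\dots,o_n$. Adding one row and column at a time, we find that the matrices with these classes have dimension at most
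\[
\sum_{m=2}^n\frac{o_m-o_{m-1}}2=\frac{o_n}2\le\frac{n(n-1)}2 .
\]
There are finitely many choices of classes.
\qed
\end{proof}

\subsection{A bound on total degree}

A \emph{level line} of polynomials $f_1,\dots,f_r$ at a matrix $A$ is a set $\{A+tX:t\in\Fb\}$ on which every $f_i$ is constant. We allow $X=0$.

\begin{lemma}\label{l-lines}
Let $A$ lie in the big cell, let $J\subseteq\{1,\dots,n\}$, and let $f_1,\dots,f_r$ be polynomials in the matrix entries, of degrees at most $d_1,\dots,d_r$. Suppose that no $\Delta_j$ with $j\in J$ has a zero on any level line at $A$. Then
\[
d_1+\dots+d_r\ \ge\ \sum_{j\in J}j .
\]
\end{lemma}

\begin{proof}
Choose triangular $L$, $U$ with $LAU=I$. Then
\[
\Delta_j(A+tX)=\Delta_j(A)\det\bigl(I+t\,(LXU)_j\bigr).
\]
The matrix $X$ defines a level line when the coefficients of $t,\dots,t^{d_i}$ in $f_i(A+tX)$ vanish for every $i$. These are $\sum d_i$ equations on $X$. For a solution $X$ and for $j\in J$, the displayed polynomial in $t$ has no root, and is therefore constant. Thus $(LXU)_j$ is nilpotent.

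For each $j\notin J$, add $j$ further equations, stating that the non-leading coefficients of the characteristic polynomial of $(LXU)_j$ vanish. The whole system is satisfied by $X=0$, and for each of its solutions $LXU$ is strongly nilpotent. By Lemma~\ref{l-nil},
\[
n^2-\sum_i d_i-\sum_{j\notin J}j\ \le\ \frac{n(n-1)}2=n^2-\sum_{j=1}^n j ,
\]
which is the required inequality.
\qed
\end{proof}

The lemma is exact for every $J$: take the minors $\Delta_j$, $j\in J$, as the polynomials $f_i$. It says that polynomials of low degree cannot keep these minors away from zero with a smaller total degree than the minors themselves have.

\section{Lower bounds}

\subsection{The generic path}

Let $\F$ be infinite, and consider a deterministic $(M,D)$-algorithm with at most $S$ supersteps. As usual in algebraic complexity \cite{BCS}, we run it on a matrix of indeterminates and call the resulting path \emph{generic}. The values on this path are rational functions of the input, and all inputs in a non-empty Zariski open set follow it.

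Each $\Delta_j$ is an irreducible polynomial. We say that the algorithm \emph{detects} $j$ if some value tested on the generic path is a non-zero rational function whose numerator, in lowest terms, is divisible by $\Delta_j$.

\begin{lemma}\label{l-detect}
If a randomised algorithm finds $P$ with probability at least $2/3$ on every non-singular input, then it detects each $j<n$ with probability at least $1/3$. If it decides singularity with probability at least $2/3$ on every input, then it detects $n$ with probability at least $1/3$.
\end{lemma}

\begin{proof}
Suppose that a deterministic algorithm does not detect $j$. Since divisors are tested, induction along the generic path shows that no value has $\Delta_j$ in its denominator. Each non-zero tested value is thus defined and non-zero on a non-empty open subset of the hypersurface $\Delta_j=0$. Hence a non-empty open subset of this hypersurface follows the generic path.

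The points with entries in $\F$ are dense in the hypersurface, because $\Delta_j=0$ can be solved rationally for the entry $(j,j)$. A randomised algorithm involves finitely many deterministic ones. We can therefore choose matrices $A$, $A'$ over $\F$, with $A$ in the big cell and $\Delta_j(A')=0$, that both follow the generic path of every one of them that does not detect $j$. For $j<n$, we can also take $A'$ non-singular.

The correct answers for $A$ and $A'$ differ, while the returned answers coincide unless $j$ is detected. So $j$ is undetected with probability at most $1/3+1/3$.
\qed
\end{proof}

The next lemma removes the base cases from consideration, however high their degree.

\begin{lemma}\label{l-freeze}
Suppose that a deterministic $(M,D)$-algorithm with at most $S$ supersteps detects all $j\in J$. Then there are a matrix $A$ in the big cell and a family of polynomials $f_i$ with the following properties.
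\begin{enumerate}
\item The family consists of at most $M$ polynomials of degree at most $D^s$ for each $s=1,\dots,S$, and $|J|$ further polynomials of degree at most $D^S$.
\item If $B\in\Fb^{n\times n}$ and $f_i(B)=f_i(A)$ for all $i$, then $\Delta_j(B)\ne0$ for all $j\in J$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $A$ in the big cell that follows the generic path. Associate a polynomial $\hat v$ with each value $v$ on this path as follows. For a settled value, $\hat v$ is the constant $v(A)$. For an input entry, it is the corresponding variable. For any other ordinary value, it is obtained by applying the operation that produces $v$ to the polynomials of the operands. Divisors are settled, so only divisions by non-zero constants occur.

We have $\hat v(A)=v(A)$. By induction, a value of local degree $e$ in superstep $s$ has $\deg\hat v\le eD^{s-1}\le D^s$.

For each $j\in J$, choose a tested value $g_j$ that detects $j$. Let the family consist of the polynomials $\hat g_j$, and of $\hat v$ for every ordinary value $v$ to which a settling instruction is applied. This gives the first property.

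Let $B$ be as in the second property. Execute the arithmetic of the generic path on $B$, ignoring the tests. We claim that each value $v$ comes out as $\hat v(B)$, so that, in particular, all settled values are the same as on $A$. Arithmetic operations preserve this claim, and none of them divides by zero, since the divisors are the same as on $A$. A settling instruction applied to $v$ produces $\hat v(B)=\hat v(A)=v(A)$, so it preserves the claim too.

Thus the rational function $g_j$ is regular at $B$, and $g_j(B)=\hat g_j(B)=g_j(A)\ne0$. Its numerator is therefore non-zero at $B$, and so is its factor $\Delta_j$.
\qed
\end{proof}

\subsection{Finding the permutation}

\begin{theorem}\label{t-perm}
Let $\F$ be infinite. Suppose that a randomised $(M,D)$-algorithm with at most $S$ supersteps finds $P$ with probability at least $2/3$ for every non-singular $n\times n$ matrix. Then
\[
M\,(D+D^2+\dots+D^S)+(n-1)D^S\ \ge\ \frac{n(n-1)}6 .
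\]
In particular, for $n,D\ge2$,
\[
S\ \ge\ \log_D\frac{n(n-1)}{6(2M+n)} .
\]
\end{theorem}

\begin{proof}
Let $J$ be the set of detected indices below $n$. By Lemma~\ref{l-detect}, the expectation of $\sum_{j\in J}j$ is at least $n(n-1)/6$. Fix a deterministic algorithm for which the sum is at least this large. The matrix and the polynomials given by Lemma~\ref{l-freeze} satisfy the hypothesis of Lemma~\ref{l-lines}, which yields the first inequality. The second follows from $D+\dots+D^S\le2D^S$.
\qed
\end{proof}

\begin{corollary}\label{c-bsp}
Let $\F$ be infinite, $D\ge2$, $\gamma>0$ and $n\ge p^\gamma$. Every deterministic or bounded-error $(O(n^2/p^\gamma),D)$-algorithm for Bruhat decomposition has $S\ge\gamma\log_D p-O(1)$.
\end{corollary}

Here bounded error means error probability at most $1/3$. With the parameters of either algorithm in \cite{EKT}, the bound is $S\ge\alpha\log p-O(1)$. Conversely, if $S$ and $D$ are constant, then some superstep must hand $\Omega(n^2)$ values to its base cases.

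For $D=1$, that is, when every product has a settled factor, Theorem~\ref{t-perm} gives $MS=\Omega(n^2)$. With $M=O(n^2/p^\alpha)$, this is $S=\Omega(p^\alpha)$.

\subsection{Testing singularity}

For a single minor, Lemma~\ref{l-lines} gives only total degree $n$. We obtain a quadratic bound by using planes in place of lines.

\begin{theorem}\label{t-sing}
Let $\F$ have characteristic zero, and let $D\ge2$. Suppose that a randomised $(M,D)$-algorithm with at most $S$ supersteps decides whether an $n\times n$ matrix is singular, with probability at least $2/3$ on every input. Then $(6M+4)D^{2S}\ge n^2$.
\end{theorem}

\begin{proof}
By Lemma~\ref{l-detect}, one of the deterministic algorithms detects $n$. Apply Lemma~\ref{l-freeze} with $J=\{n\}$, and let $d_i$ be the degree bounds stated there. Consider the pairs $(X,Y)$ for which every $f_i(A+uX+tY)$ is independent of $u$ and $t$. They are defined by $\sum d_i(d_i+3)/2$ equations in $2n^2$ variables, and include $(0,0)$.

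For such a pair, $\det(A+uX+tY)$ has no zeros, and is therefore constant. Hence all linear combinations of $A^{-1}X$ and $A^{-1}Y$ are nilpotent. By \cite[Theorem~1]{CM}, the pairs of complex $n\times n$ matrices whose linear combinations are all nilpotent form a variety of dimension $3n(n-1)/2$. This variety is defined over the rationals, so it has the same dimension over $\Fb$. We conclude that
\[
\sum_i d_i(d_i+3)\ \ge\ n(n+3).
\]
The left-hand side is at most $4\sum d_i^2\le4(\frac43M+1)D^{2S}$.
\qed
\end{proof}

\subsection{Finding the factors with hints}

When $L$ and $U$ are required, it is enough to limit what the base cases return. They may then read any amount of data, on any number of processors.

\begin{definition}
A \emph{$D$-algorithm with $c$ hints} is a $(0,D)$-algorithm that starts with $c$ additional settled values, obtained from the input at no cost.
\begin{itemize}
\item Over an infinite field, the hints are the results of an arbitrary algebraic algorithm. Both algorithms may branch on any predicates, including comparisons.
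\item Over a finite field, the hints are arbitrary functions of the input, and only settled values may be tested.
\end{itemize}
\end{definition}

The last restriction is necessary, since over a finite field free tests would reveal the whole input. Over an infinite field, an $(M,D)$-algorithm is a special case with $c=MS$: the values that it settles can be supplied in advance.

We first show that the factors cannot agree with polynomials of low degree on any large set of matrices.

\begin{lemma}\label{l-rigid}
Let $\hat L$, $\hat U$ be $n\times n$ matrices of polynomials of degree at most $d$, and put $\delta=2d+1$. Let $Z$ be the set of $A\in\Fb^{n\times n}$ for which $\hat L(A)$ is lower-triangular, $\hat U(A)$ is upper-triangular, and $\hat L(A)\,A\,\hat U(A)=I$. If $Z$ is non-empty and has dimension $n^2-e$, then
\[
e\,\delta\ge n(n+1)/2 .
\]
If $\F$ has $q$ elements, then $Z$ contains at most $\delta^e q^{n^2-e}$ matrices over $\F$.
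\end{lemma}

\begin{proof}
The set $Z$ lies in the big cell, and is defined by equations of degree at most $\delta$. We choose linear combinations $f_1,\dots,f_e$ of these equations over $\Fb$, so that every component of the zero set of $f_1,\dots,f_i$ has dimension $n^2-i$. This can be done inductively. For $i<e$, no such component is contained in $Z$, so a general combination $f_{i+1}$ vanishes identically on none of them.

Let $Z'\supseteq Z$ be the zero set of $f_1,\dots,f_e$. A component $Z_0$ of $Z$ of maximum dimension is also a component of $Z'$. Choose $A\in Z_0$ lying on no other component of $Z'$. A level line at $A$ is an irreducible subset of $Z'$ containing $A$. It therefore lies in $Z_0$, and hence in the big cell. Lemma~\ref{l-lines} with $J=\{1,\dots,n\}$ gives the first claim.

By the B\'ezout inequality \cite{BCS}, the degrees of the components of $Z'$ add up to at most $\delta^e$. An irreducible affine variety over $\Fb$ of dimension $r$ and degree $g$ has at most $gq^r$ points over $\F$ \cite{LR}. This gives the second claim.
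\qed
\end{proof}

\begin{theorem}\label{t-hint}
Suppose that a randomised $D$-algorithm with $c$ hints and at most $S$ supersteps finds $L$ and $U$ with probability at least $2/3$ for every $n\times n$ matrix in the big cell. Put $\delta=2D^S+1$.
\begin{enumerate}
\item If $\F$ is infinite, then $c\,\delta\ge n(n+1)/2$.
\item If $\F$ has $q\ge\delta^2$ elements, then $(c+n+1)\,\delta\ge n(n+1)/4$.
\end{enumerate}
\end{theorem}

\begin{proof}
Once the random choice, the path and the values of the hints are fixed, all settled values are constants. As in Lemma~\ref{l-freeze}, the outputs are then given by polynomial matrices $\hat L$, $\hat U$ of degree at most $D^S$. Let $Z$ be the corresponding set from Lemma~\ref{l-rigid}.

Let $\F$ be infinite. There are finitely many random choices and paths, including the paths that compute the hints. Every input in the big cell is answered correctly on one of them. Hence one of them is followed, with a correct answer, by a Zariski dense set of inputs. On this path, the triangularity of the outputs and the equation $LAU=I$ are identities of rational functions. They hold throughout the non-empty open set $\Omega\subseteq\Fb^{n\times n}$ on which the arithmetic of the path does not divide by zero.

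The hints define a regular map $\Omega\to\Fb^c$. Any non-empty fibre of this map has dimension at least $n^2-c$, and is contained in the set $Z$ for those values of the hints. Thus $e\le c$ in Lemma~\ref{l-rigid}, which proves the first claim.

Let $\F$ have $q$ elements. The big cell contains $(q-1)^nq^{n^2-n}$ matrices. Some random choice succeeds on at least two thirds of them, and hence on at least $q^{n^2-n-1}$. At least $q^{n^2-n-1-c}$ of these have the same hints. They then follow the same path and belong to the same set $Z$. By Lemma~\ref{l-rigid} and $\delta\le\sqrt q$,
\[
q^{n^2-n-1-c}\le\delta^eq^{n^2-e}\le q^{n^2-e/2}.
\]
Therefore $c+n+1\ge e/2\ge n(n+1)/(4\delta)$.
\qed
\end{proof}

For $D\ge2$ and $c\ge n$, we obtain $S\ge\log_D(n^2/c)-O(1)$ over every infinite field, and over every finite field with $q\ge(n^2/c)^2$. In the latter case, either the second claim applies, or $\delta>\sqrt q\ge n^2/c$.

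\section{A matching example}\label{s-example}

We now show that the parameters $M$ and $D$ alone cannot force more than logarithmically many supersteps when $D\ge2$ and $n$ is large. The example serves only this purpose, and we do not analyse its computation or communication costs.

Let $\F$ be infinite, and let $k$ be a power of two with $k^4$ dividing $n$. For $n\ge k^4$, divisibility can be arranged by bordering $A$ with an identity matrix, at most doubling $n$. Random entries are drawn from a finite subset of $\F$. By the Schwartz--Zippel lemma, each non-empty open condition used below holds with probability as close to $1$ as required, if this subset is large enough in terms of $n$.

\subsection{Generalised inverses}

The following lemma adapts the factorisation of \cite{EGGSV} to matrices of any rank.

\begin{lemma}\label{l-ginv}
Let $r$ be a power of two dividing $n$. There is a randomised $(2n^2/r,2)$-algorithm with $\log r+O(1)$ supersteps that, for any $n\times n$ matrix $B$, finds $X$ with $BXB=B$, with any prescribed probability less than $1$.
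\end{lemma}

\begin{proof}
Put $b=n/r$, and choose random matrices $G$, $Y$, $Y'$ of sizes $n\times n$, $n\times b$, $b\times n$. Let $K$ have block columns $(GB)^jY$, and let $K'$ have block rows $Y'(BG)^i$, where $0\le i,j<r$. Repeated squaring doubles the number of known blocks in each superstep, so both matrices take $\log r+O(1)$ supersteps.

Block $(i,j)$ of $T=K'BK$ is $Y'(BG)^{i+j}BY$. Hence $T$ is determined by $(2r-1)b^2<2n^2/r$ values. We settle these values, compute a matrix $T^-$ with $TT^-T=T$, and return $X=KT^-K'$.

Let $B$ have rank $\rho$, and write $B=CC'$ with inner dimension $\rho$. The block columns of $C'K$ are $(C'GC)^jC'Y$, and the pair $(C'GC,C'Y)$ can take any value. We can make $C'GC$ shift the standard basis by $b$ places, and let the columns of $C'Y$ include the first $\min(b,\rho)$ basis vectors. Then $C'K$ has rank $\rho$. So this is a non-empty open condition, and by symmetry so is the condition that $K'C$ has rank $\rho$.

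When both conditions hold, we may cancel the factors of $T=(K'C)(C'K)$ on the left and on the right of $TT^-T=T$. This gives $C'XC=I$, and hence $BXB=B$.
\qed
\end{proof}

\subsection{Decomposition scheme}

Partition the rows of $A$ into $k$ groups of $w=n/k$ consecutive rows. Let $J_i$ be the set of columns that are not linear combinations of earlier columns when restricted to the first $iw$ rows. Then $J_1\subset\dots\subset J_k$ and $|J_i|=iw$.

\paragraph{1. Finding the sets $J_i$}
Partition the columns into $k^2$ equal consecutive groups. For each $i$ and each column group, restrict $A$ to the first $iw$ rows. Let $B'$ consist of the columns in the group, and $B$ of all earlier columns. Using Lemma~\ref{l-ginv} with $r=k^4$ and padding with zeros, find $X$ with $BXB=B$.

The kernel of $I-BX$ is the column space of $B$. Therefore a column of $B'$ belongs to $J_i$ exactly when the corresponding column of $C=(I-BX)B'$ is not a combination of the earlier ones. For a random matrix $R$ with $n/k^2$ rows, the square matrix $RC$ has the same kernel as $C$ with high probability. We settle all the matrices $RC$ and obtain the sets $J_i$ from them.

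\paragraph{2. Separating the diagonal blocks}
Let $\pi(1),\dots,\pi(n)$ list the sets $J_1$, $J_2\setminus J_1$, \dots, $J_k\setminus J_{k-1}$, each in increasing order. Let $Q$ be the permutation matrix with ones in positions $(a,\pi(a))$, and put $\tilde A=AQ^\top$. The $k$ leading submatrices $\tilde A_{iw}$ are non-singular. We invert them by Lemma~\ref{l-ginv} with $r=k^2$.

Let block row $i$ of $\Lambda$ be the last $w$ rows of $\tilde A_{iw}^{-1}$, and let block column $i$ of $\Gamma$ be its last $w$ columns, both padded with zeros. Then $\Lambda$ is block lower-triangular, $\Gamma$ is block upper-triangular, and they have the same block-diagonal part $\Theta$. The products $\Lambda\tilde A$ and $\tilde A\Gamma$ are block upper- and block lower-triangular respectively, with identity diagonal blocks. Hence $\Theta$ is non-singular. Moreover, $\Lambda\tilde A\Gamma$ is block triangular in both directions, so
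\[
\Lambda\tilde A\Gamma=\Theta .
\]

\paragraph{3. Decomposing the diagonal blocks}
Settle the $k$ blocks of $\Theta$, invert them, and decompose each inverse sequentially. This gives a Bruhat decomposition $L_*\Theta^{-1}U_*=P_*$ in which all factors are block-diagonal. Return
\[
L=L_*\Theta^{-1}\Lambda,\qquad U=Q^\top\Gamma\Theta^{-1}U_*Q,\qquad P=P_*Q .
\]

\paragraph{Summary}
We have $LAU=L_*\Theta^{-1}(\Lambda\tilde A\Gamma)\Theta^{-1}U_*Q=P$. The matrix $L$ is lower-triangular, because $\Theta^{-1}\Lambda$ has identity diagonal blocks. It remains to check $U$.

Row $a$ of $\Lambda A$, belonging to group $i$, is a combination of the first $iw$ rows of $A$. Among the columns in $J_i$, it has a one in column $\pi(a)$ and zeros elsewhere. On these $iw$ rows, each column outside $J_i$ is a combination of earlier columns from $J_i$. So the row is zero to the left of column $\pi(a)$.

Thus $U_0=Q^\top\Lambda A$ is upper-triangular with unit diagonal, and $U_0^{-1}=Q^\top\Gamma\Theta^{-1}Q$. The matrix $Q^\top U_*Q$ is upper-triangular, since $\pi$ increases within each group. Hence so is $U=U_0^{-1}\,Q^\top U_*Q$.

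\subsection{Cost analysis}

Step 1 runs $k^3$ copies of Lemma~\ref{l-ginv} in parallel, in $4\log k+O(1)$ supersteps. These settle at most $k^3\cdot2n^2/k^4=2n^2/k$ values. In a later superstep, the matrices $RC$ contribute $k^3(n/k^2)^2=n^2/k$ values.

Step 2 runs $k$ copies in $2\log k+O(1)$ supersteps, and settles at most $2n^2/k$ values. Step 3 takes $O(1)$ supersteps and settles $n^2/k$ values. On the big cell we have $Q=I$, and step 1 can be omitted. We have proved the following.

\begin{theorem}\label{t-upper}
Let $\F$ be infinite, and let $k$ be a power of two with $k^4$ dividing $n$. There is a randomised $(2n^2/k,2)$-algorithm that finds a Bruhat decomposition of any non-singular $n\times n$ matrix, with probability at least $2/3$, in $6\log k+O(1)$ supersteps. It settles at most $6n^2/k$ values in total. For inputs known to lie in the big cell, $2\log k+O(1)$ supersteps suffice.
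\end{theorem}

For these parameters, Theorem~\ref{t-perm} gives $S\ge\log k-O(1)$, and Theorem~\ref{t-hint} gives the same bound on the big cell.

\section{Conclusion}

We have bounded the synchronisation cost of Bruhat decomposition for algorithms built from bounded-degree steps and small base cases. Over an infinite field, with $n^2/p^\alpha$ base case values per superstep and $n\gg p$, the optimal number of supersteps for randomised algorithms in this class is $\Theta(\log p)$. In particular, no change of recursion scheme, multiplication method or base case procedure can bring the algorithms of \cite{EKT} below $\alpha\log p-O(1)$ supersteps while they remain $(O(n^2/p^\alpha),2)$-algorithms.

The leading constant is not determined: for $LU$ decomposition with $D=2$, our bounds differ by a factor of two. Theorem~\ref{t-hint} gives no growing bound for algorithms designed for a fixed small field. Our method also does not reach algorithms whose computations of unbounded degree both take in and return $\Omega(n^2)$ values.

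\end{document}
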